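\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{A Short Proof of Achievable Rate Regions of the\\
Asymmetric AWGN Two-Way Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ong, Kellett, and Johnson obtained three achievable rate regions for the full-duplex additive white Gaussian noise two-way relay channel, with no direct link and with average power constraints. Their derivations rest on coding theorems for lattices. We give a short, self-contained proof that all three regions are achievable, using different codebooks. Each user sorts the points of a fine cubic grid in its power ball by the value of a common random linear form modulo one, and takes a run of consecutive points as its codebook. The relay decodes the real sum of the two codewords. The analysis needs only a volume comparison and elementary probability. We also prove that the region of rate splitting with simultaneous transmission is contained in the region of nested lattice codes with power control.
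\end{abstract}

\section{Introduction}

We study the additive white Gaussian noise two-way relay channel (AWGN TWRC), in which two users can reach each other only through a relay. Our aim is an elementary proof of the three achievable rate regions of Ong et al.~\cite{okj}. These regions come from \emph{functional-decode-forward} (FDF): the relay recovers a function of the two messages, and each user inverts that function with the help of its own message.

The \emph{downlink}, from the relay to the users, is well understood~\cite{tuncel,oechtering}. The difficulty is on the \emph{uplink}. There we need two large codebooks that meet the power constraints and whose sums can be told apart in noise.

For equal powers, Wilson et al.~\cite{wilson} showed that lattice codes achieve the rate $\frac12\log(\frac12+\mathrm{SNR})$, where SNR is the signal-to-noise ratio; see also Nazer and Gastpar~\cite{nazer}. One of the proofs in~\cite{wilson} builds on the dithered nested lattice codes of Erez and Zamir~\cite{erez}. The other intersects translates of a lattice with a ball, and uses the Minkowski--Hlawka theorem and Blichfeldt's principle. Nam et al.~\cite{nam,nam2} treated unequal powers with chains of lattices that are good for both covering and channel coding. Knopp~\cite{knopp} instead split the message of the stronger user. Ong et al.~\cite{okj} refined the last two schemes and added a time-division scheme, quoting the lattice results for the decoding step at the relay.

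Simpler proofs of that step have since appeared. Ordentlich and Erez~\cite{ordentlich} constructed the lattice chains from nested linear codes. They prove that the lattices are good for coding and for quantization, and that a dither on the Voronoi region has a concentrated norm. Following Padakandla and Pradhan~\cite{padakandla}, Lim et al.~\cite{lim} used nested linear codes in place of lattices. Their argument requires multicoding, a Markov lemma for linear codes, and a quantization limit; see also~\cite{pastore}. For the point-to-point channel, further simplifications were given by Qi et al.~\cite{qi}, Ling and Belfiore~\cite{ling}, and Campello et al.~\cite{campello}.

Our proof replaces the good lattices and linear codes by a sorting step. We give each point of a cubic grid a label on a circle, using a random additive map. A run of $M$ consecutive points, out of $K$ points sorted by label, covers an arc of mean length $(M-1)/K$. The sums of two such runs again lie in a short arc. A wrong candidate for the sum differs from the true sum by a uniformly distributed label, so it rarely falls in that arc. Size, power, and distinctness of the codewords all hold by construction.

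Several ingredients are borrowed. Computing a sum through a shared linear hash is due to K\"orner and Marton~\cite{korner}. Sets on which a character lies in a short arc are the (shifted) Bohr sets of additive combinatorics~\cite{taovu}. Shaping by balls and decoding the real sum appear in~\cite[Sec.~VII]{wilson}, which is the closest earlier argument. We take the scaling of the received signal from~\cite{erez}, and, as in~\cite{ordentlich}, we control only the norm of the effective noise. The downlink argument is that of~\cite{tuncel,oechtering}. To our knowledge, the use of sorted runs as codebooks is new.

This paper makes two contributions:
\begin{enumerate}
\item We prove from first principles that the three regions of~\cite{okj} are achievable, under the same conditions on the powers and rates. The regions themselves are not new, and our codebooks are not lattice codes.
\item We prove that the simultaneous-transmission region of~\cite{okj} lies inside its nested-lattice region. This removes the need for superposition coding and successive decoding. It also confirms the numerical finding in~\cite{okj} that simultaneous transmission never gives the strictly best sum rate.
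\end{enumerate}

\section{Channel Model}

The users are nodes 1 and 2, and the relay is node 0. Node $i$ sends $X_i$ and receives $Y_i$, where
\[
Y_0=X_1+X_2+Z_0,\qquad Y_i=X_0+Z_i\quad (i=1,2).
\]
The noise samples are independent zero-mean Gaussian variables, and those at node $i$ have a common variance of at most $N_i>0$. All nodes are full duplex, and a transmitted symbol may depend only on the node's own message, if any, and on its earlier observations. Power is averaged over the block: in $n$ channel uses, node $i$ spends energy at most $nP_i$, where $P_i>0$. Our codes meet this constraint for every codeword.

User $i$ has a uniformly distributed message $W_i$, which the other user must decode. The two messages are independent. We call a pair $(R_1,R_2)$ of nonnegative rates \emph{achievable} if, for every $\epsilon>0$, there are codes of arbitrarily large length $n$ in which $W_i$ has at least $n(R_i-\epsilon)$ bits and the probability that either user errs is at most $\epsilon$. These pairs form the capacity region. As usual, non-strict rate inequalities are understood in this sense.

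Logarithms are to base two, $C(x)=\frac12\log(1+x)$, and $[x]^+=\max\{x,0\}$. Vectors are written in bold.

\section{Existing Results}

All three regions share the downlink constraints
\begin{equation}
R_1\le C(P_0/N_2),\qquad R_2\le C(P_0/N_1). \label{eq:down}
\end{equation}
For powers $p_1,p_2\ge0$, define
\begin{equation}
r_i(p_1,p_2)=\left[\frac12\log\left(\frac{p_i}{p_1+p_2}+\frac{p_i}{N_0}\right)\right]^+, \label{eq:r}
\end{equation}
with $r_i=0$ when $p_i=0$. The result that we reprove is the following.

\begin{theorem}[{\cite[Theorems 3--5]{okj}}]\label{thm:okj}
A nonnegative pair $(R_1,R_2)$ is achievable if it satisfies \eqref{eq:down} and any one of the following conditions.

(a) \emph{Nested-lattice region:} for some $\delta_1,\delta_2\in[0,1]$,
\begin{equation}
R_i\le r_i(\delta_1P_1,\delta_2P_2),\qquad i=1,2. \label{eq:a}
\end{equation}

(b) \emph{Simultaneous-transmission region:} $P_1\ge P_2$ and, for some $\eta_1,\eta_2\in[0,1]$,
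\begin{align}
R_2&\le\frac12\log\left(\frac12+\frac{\eta_2P_2}{N_0+\eta_1(P_1-\eta_2P_2)}\right), \label{eq:b1}\\
R_1-R_2&\le C\big(\eta_1[P_1-\eta_2P_2]/N_0\big). \label{eq:b2}
\end{align}

(c) \emph{Time-division region:} $P_1\ge P_2$ and, for some $\alpha\in[0,1]$,
\begin{align}
R_2&\le\frac\alpha2\log\left(\frac12+\frac{P_2}{\alpha N_0}\right), \label{eq:c1}\\
R_1-R_2&\le(1-\alpha)\,C\left(\frac{P_1-P_2}{(1-\alpha)N_0}\right). \label{eq:c2}
\end{align}
A term whose time fraction is zero is read as its limit, zero.
\end{theorem}

\section{Functional-Decode-Forward\\ with Sorted Codebooks}

We prove one statement, the time-shared form of the rates of Nam et al.~\cite{nam}. Theorem~\ref{thm:okj} is deduced from it in Sec.~\ref{sec:compare}.

\begin{theorem}\label{thm:main}
Let $\alpha_1,\dots,\alpha_m>0$ sum to one, and let $p_{ik}\ge0$ satisfy $\sum_k\alpha_kp_{ik}\le P_i$ for $i=1,2$. FDF achieves every nonnegative pair $(R_1,R_2)$ that satisfies \eqref{eq:down} and
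\begin{equation}
R_i\le\sum_{k=1}^m\alpha_k\,r_i(p_{1k},p_{2k}),\qquad i=1,2. \label{eq:main}
\end{equation}
\end{theorem}

We use the grid $\Gamma=n^{-1}\mathbb{Z}^n$ and write
\[
\cB(\vc c,q)=\{\vc x\in\Gamma:\|\vc x-\vc c\|^2\le nq\},\qquad \cA(q)=\cB(\vc 0,q).
\]
Thus $\cA(q)$ is the set of grid points of power at most $q$, and $\cA(0)=\{\vc0\}$. Limits and $O(\cdot)$ terms refer to $n\to\infty$ with all powers, rates, and tolerances fixed.

\subsection{A List That Contains the Sum}

The following estimate serves both the uplink and the downlink.

\begin{lemma}\label{lem:list}
Fix $N,\epsilon>0$ and $p_1,p_2\ge0$ with $p=p_1+p_2>0$. Let $\vc X_1,\vc X_2,\vc Z$ be independent, where $\vc X_i$ is uniform on $\cA(p_i)$ and $\vc Z$ is white Gaussian noise of variance at most $N$. Put $\vc S=\vc X_1+\vc X_2$ and $\vc Y=\vc S+\vc Z$. There are lists $\cL(\vc y)\subset\Gamma$, each of size at most $L$ with $L\ge1$, such that $\Pr\{\vc S\notin\cL(\vc Y)\}\to0$ and, whenever $p_i>0$,
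\begin{equation}
\frac{L}{|\cA(p_i)|}=O\big(2^{-n(\rho_i-\epsilon)}\big),\quad
\rho_i=\frac12\log\Big(\frac{p_i}{p}+\frac{p_i}{N}\Big). \label{eq:list}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\beta=p/(p+N)$ and
\[
D=(1-\beta)^2p+\beta^2N=\frac{pN}{p+N},
\]
so that $\rho_i=\frac12\log(p_i/D)$. Take $\cL(\vc y)=\cB(\beta\vc y,2^{2\epsilon}D)$, and let $L$ be the largest size of these sets.

The set $\cA(p_i)$ is invariant under sign changes and permutations of the coordinates. Hence the coordinates of $\vc X_i$ are uncorrelated, with mean zero and variance at most $p_i$. It follows that $E\langle\vc X_1,\vc X_2\rangle^2\le np_1p_2$ and $E\langle\vc X_i,\vc Z\rangle^2\le np_iN$. By Chebyshev's inequality, these inner products are $o(n)$ in probability. Also $\|\vc X_i\|^2\le np_i$, and $\|\vc Z\|^2\le nN+o(n)$ in probability by the law of large numbers. Expanding the square gives
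\[
\|\beta\vc Y-\vc S\|^2=\|\beta\vc Z-(1-\beta)(\vc X_1+\vc X_2)\|^2\le nD+o(n)
\]
in probability. Thus $\Pr\{\vc S\notin\cL(\vc Y)\}\to0$.

To count points, tile $\mathbb{R}^n$ by cubes of side $1/n$ centered on $\Gamma$. Each cube lies within distance $1/(2\sqrt n)$ of its center. Comparing volumes, for $q>0$, large $n$, and every $\vc c$,
\[
v_n\Big(\sqrt q-\frac1{2n}\Big)^n\le|\cB(\vc c,q)|\le v_n\Big(\sqrt q+\frac1{2n}\Big)^n,
\]
where $v_n$ is $n^n$ times the volume of a ball of radius $\sqrt n$. Both bounds are within a constant factor of $v_nq^{n/2}$. Therefore $L/|\cA(p_i)|=O\big((2^{2\epsilon}D/p_i)^{n/2}\big)$, which is \eqref{eq:list}.
\end{IEEEproof}

\subsection{The Uplink}

A \emph{sum code} of length $n$, powers $(p_1,p_2)$, and sizes $(M_1,M_2)$ consists of two codebooks and a decoder. Codebook $\cC_i$ is a set of $M_i$ distinct vectors in $\mathbb{R}^n$ of squared norm at most $np_i$. The decoder maps $\vc Y_0$ to an element $\hat{\vc S}$ of $\cC_1+\cC_2$. The error probability is $\Pr\{\hat{\vc S}\ne\vc X_1+\vc X_2\}$, for independent inputs $\vc X_i$ uniform on $\cC_i$.

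\begin{lemma}\label{lem:up}
Fix $p_1,p_2\ge0$, rates $0\le R_i\le r_i(p_1,p_2)$, and $0<\gamma<1$. There are sum codes with powers $(p_1,p_2)$ and sizes $M_i=2^{\lfloor\gamma nR_i\rfloor}$ whose error probability tends to zero.
\end{lemma}

\begin{IEEEproof}
If both rates are zero, take $\cC_i=\{\vc0\}$. Otherwise apply Lemma~\ref{lem:list} with $N=N_0$ and with $\epsilon<(1-\gamma)R_i$ for each nonzero $R_i$. Put $K_i=|\cA(p_i)|$ and
\[
\lambda=\frac{M_1-1}{K_1}+\frac{M_2-1}{K_2}.
\]
The $i$-th term vanishes if $R_i=0$, and otherwise $R_i\le\rho_i$. Hence \eqref{eq:list} gives $\lambda L\to0$. For large $n$ we thus have $0<\lambda<1$, and in particular $M_i\le K_i$.

\emph{Labels.} Draw $\vc\theta$ uniformly from $[0,1)^n$, and give each $\vc x\in\Gamma$ the label
\[
\phi(\vc x)=\langle\vc\theta,n\vc x\rangle\bmod1
\]
on the circle $\mathbb{R}/\mathbb{Z}$. Write $|t|_\circ$ for the distance from $t$ to $0$ on this circle. The map $\phi$ is additive. If $\vc x\ne\vc0$, then $n\vc x$ has a nonzero integer coordinate, so $\phi(\vc x)$ is uniform and
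\begin{equation}
\Pr\{|\phi(\vc x)|_\circ\le\tau\}\le2\tau\quad\text{for all }\tau>0. \label{eq:hash}
\end{equation}

\emph{Codebooks.} Sort $\cA(p_i)$ as $\vc a_i(0),\dots,\vc a_i(K_i-1)$ by increasing label in $[0,1)$, breaking ties lexicographically. Read the index modulo $K_i$. Draw a uniform starting index $J_i$, independently of everything else, and set
\[
\cC_i=\{\vc a_i(J_i+w):0\le w<M_i\}.
\]
These are $M_i$ distinct vectors of power at most $p_i$. The code is used as follows:
\begin{center}
\begin{tabular}{|l|l|}
\hline
User 1 & sends $\vc X_1=\vc a_1(J_1+W_1)$\\
\hline
User 2 & sends $\vc X_2=\vc a_2(J_2+W_2)$\\
\hline
Relay & picks $\hat{\vc S}\in(\cC_1+\cC_2)\cap\cL(\vc Y_0)$\\
\hline
\end{tabular}
\end{center}
If the intersection is empty, the relay picks any element of $\cC_1+\cC_2$. The random starting indices have two consequences.

First, for every value of $\vc\theta$, the inputs $\vc X_1,\vc X_2$ are independent and uniform on $\cA(p_1),\cA(p_2)$. So Lemma~\ref{lem:list} applies to $\vc S=\vc X_1+\vc X_2$, and $\vc\theta$ is independent of $(\vc S,\vc Y_0)$.

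Second, going once around the circle, the $K_i$ gaps between successive labels add up to one. A gap with a uniform index therefore has mean $1/K_i$. The labels of $\cC_i$ lie in an arc made of $M_i-1$ such gaps; call its length $\ell_i$. Then $E[\ell_1+\ell_2]=\lambda$ and, because $\phi$ is additive,
\begin{equation}
|\phi(\vc s-\vc S)|_\circ\le\ell_1+\ell_2\quad\text{for all }\vc s\in\cC_1+\cC_2. \label{eq:arc}
\end{equation}

\emph{Error probability.} Fix $\tau>0$. By \eqref{eq:arc}, the relay can err only if one of the following occurs:
\begin{enumerate}
\item $\vc S\notin\cL(\vc Y_0)$;
\item $\ell_1+\ell_2>\tau$;
\item $|\phi(\vc s-\vc S)|_\circ\le\tau$ for some $\vc s\in\cL(\vc Y_0)\setminus\{\vc S\}$.
\end{enumerate}
The first event has probability $o(1)$. The second has probability at most $\lambda/\tau$, by Markov's inequality. Conditioning on $(\vc S,\vc Y_0)$ and using \eqref{eq:hash}, the third has probability at most $2\tau L$. With $\tau=\sqrt{\lambda/L}$, we get
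\[
\Pr\{\hat{\vc S}\ne\vc S\}\le o(1)+3\sqrt{\lambda L}\to0.
\]
Some fixed choice of $(\vc\theta,J_1,J_2)$ does at least as well as this average.
\end{IEEEproof}

\begin{remark}
The two users share only the map $\phi$. Each chooses its own ball and the length of its own run, so unequal powers and rates need no nesting.
\end{remark}

\subsection{The Downlink}

\begin{lemma}\label{lem:down}
Take sum codes with vanishing error probability and with $\frac1n\log M_i\to R_i'$, where $R_1'<C(P_0/N_2)$ and $R_2'<C(P_0/N_1)$. With $n$ downlink uses at power $P_0$ after the uplink block, each user can recover the other's codeword with vanishing error probability.
\end{lemma}

\begin{IEEEproof}
Assign to each $\vc s\in\cC_1+\cC_2$ an independent word $\vc U(\vc s)$, uniform on $\cA(P_0)$. The relay sends $\vc U(\hat{\vc S})$. At the cost of adding $\Pr\{\hat{\vc S}\ne\vc S\}$ to the error probability, we may analyze a relay that sends $\vc U(\vc S)$.

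Apply Lemma~\ref{lem:list} with powers $(P_0,0)$, with $N=N_2$, and with $\epsilon<C(P_0/N_2)-R_1'$. Here $\rho_1=C(P_0/N_2)$. User~2 knows $\vc X_2$, and outputs an $\vc x\in\cC_1$ for which $\vc U(\vc x+\vc X_2)\in\cL(\vc Y_2)$. Condition on $(\vc X_1,\vc X_2)$. The true codeword passes this test with probability $1-o(1)$. For $\vc x\ne\vc X_1$ we have $\vc x+\vc X_2\ne\vc S$, so $\vc U(\vc x+\vc X_2)$ is independent of $\vc Y_2$. By \eqref{eq:list}, some wrong codeword passes with probability at most $M_1L/|\cA(P_0)|\to0$.

The same argument applies to user~1, with the same words $\vc U(\cdot)$. We fix a choice of these words for which the sum of the two error probabilities is at most its average.
\end{IEEEproof}

\subsection{Time-Division Multiplexing}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:main}, we can write $R_i=\sum_k\alpha_kR_{ik}$ with $0\le R_{ik}\le r_i(p_{1k},p_{2k})$. Fix $0<\gamma<1$. In slot $k$, of length $\lfloor\alpha_kn\rfloor$, use the code of Lemma~\ref{lem:up} for the powers $p_{ik}$ and the rates $R_{ik}$. Concatenate the slots and pad with zeros to length $n$. Sizes multiply, energies add, and the error probability is at most the sum over the slots. We obtain sum codes with powers $(P_1,P_2)$, vanishing error probability, and $\frac1n\log M_i\to\gamma R_i$. By \eqref{eq:down} and $\gamma<1$, Lemma~\ref{lem:down} applies.

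To make the relay causal, send $b$ message pairs in $b+1$ blocks. Pair $j$ uses the uplink in block $j$ and the downlink in block $j+1$. For fixed $b$, the total error probability tends to zero, and the rates tend to $\gamma R_i\,b/(b+1)$. Now let $b\to\infty$ and $\gamma\to1$.
\end{IEEEproof}

\section{Rate Region Comparison}\label{sec:compare}

It remains to place the three regions of Theorem~\ref{thm:okj} inside that of Theorem~\ref{thm:main}. We start with region (b).

\begin{theorem}\label{thm:incl}
Let $P_1\ge P_2$. If a nonnegative pair $(R_1,R_2)$ satisfies \eqref{eq:b1}--\eqref{eq:b2} for some $\eta_1,\eta_2\in[0,1]$, then it satisfies \eqref{eq:a} for some $\delta_1,\delta_2\in[0,1]$.
\end{theorem}

\begin{IEEEproof}
Put $v=\eta_2P_2$ and $u=\eta_1(P_1-v)\ge0$. Since $v+u\le P_1$ and $v\le P_2$, it suffices to show that $R_i\le r_i(v+u,v)$. From \eqref{eq:b1} and $R_2\ge0$ we have
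\begin{equation}
2v\ge N_0+u. \label{eq:pos}
\end{equation}
Adding \eqref{eq:b1} and \eqref{eq:b2} gives
\[
R_1\le\frac12\log\left(\frac12+\frac{v+u/2}{N_0}\right)\le r_1(v+u,v),
\]
because $(v+u)/(2v+u)\ge\frac12$. For $R_2$, we subtract the argument of the logarithm in \eqref{eq:b1} from that in \eqref{eq:r}:
\begin{multline*}
\left(\frac{v}{2v+u}+\frac v{N_0}\right)-\left(\frac12+\frac v{N_0+u}\right)\\
=u\left(\frac{v}{N_0(N_0+u)}-\frac1{2(2v+u)}\right).
\end{multline*}
By \eqref{eq:pos}, the first fraction on the right is at least $1/(2N_0)$, and the second is at most $1/(2N_0)$. Hence $R_2\le r_2(v+u,v)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:okj}]
Part (a) is Theorem~\ref{thm:main} with one slot and powers $\delta_iP_i$. Part (b) follows from part (a) and Theorem~\ref{thm:incl}. For part (c), use the two slots below, omitting a slot whose time fraction is zero:
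\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Time fraction & $\alpha$ & $1-\alpha$\\
\hline
Power of user 1 & $P_2/\alpha$ & $(P_1-P_2)/(1-\alpha)$\\
\hline
Power of user 2 & $P_2/\alpha$ & $0$\\
\hline
\end{tabular}
\end{center}
The average powers are at most $P_1$ and $P_2$. From \eqref{eq:r},
\[
r_i(p,p)=\Big[\frac12\log\Big(\frac12+\frac p{N_0}\Big)\Big]^+,\qquad r_1(p,0)=C(p/N_0).
\]
Thus \eqref{eq:c1} implies \eqref{eq:main} for $i=2$, and the sum of \eqref{eq:c1} and \eqref{eq:c2} implies \eqref{eq:main} for $i=1$.
\end{IEEEproof}

\begin{remark}
The proofs in \cite{nam2,ordentlich,lim} also establish facts that ours does not, such as the existence of good lattice chains, error exponents, or rates for general memoryless channels. The rate regions of~\cite{okj} need none of these. The whole role of the lattice theory is taken over by the identity $E[\ell_1+\ell_2]=\lambda$ and the bound \eqref{eq:hash}.
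\end{remark}

\begin{thebibliography}{99}

\bibitem{okj}
L.~Ong, C.~M. Kellett, and S.~J. Johnson, ``On achievable rate regions of the asymmetric AWGN two-way relay channel,'' arXiv:1106.2888, 2011.

\bibitem{tuncel}
E.~Tuncel, ``Slepian--Wolf coding over broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, 2006.

\bibitem{oechtering}
T.~J. Oechtering, C.~Schnurr, I.~Bjelakovi\'c, and H.~Boche, ``Broadcast capacity region of two-phase bidirectional relaying,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~1, 2008.

\bibitem{wilson}
M.~P. Wilson, K.~Narayanan, H.~Pfister, and A.~Sprintson, ``Joint physical layer coding and network coding for bi-directional relaying,'' arXiv:0805.0012, 2008.

\bibitem{nazer}
B.~Nazer and M.~Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, 2011.

\bibitem{erez}
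U.~Erez and R.~Zamir, ``Achieving $\frac12\log(1+\mathrm{SNR})$ on the AWGN channel with lattice encoding and decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~10, 2004.

\bibitem{nam}
W.~Nam, S.-Y. Chung, and Y.~H. Lee, ``Capacity of the Gaussian two-way relay channel to within 1/2 bit,'' arXiv:0902.2438, 2009.

\bibitem{nam2}
W.~Nam, S.-Y. Chung, and Y.~H. Lee, ``Nested lattice codes for Gaussian relay networks with interference,'' arXiv:0902.2436, 2009.

\bibitem{knopp}
R.~Knopp, ``Two-way wireless communication via a relay station,'' GDR-ISIS meeting, Paris, 2007.

\bibitem{ordentlich}
O.~Ordentlich and U.~Erez, ``A simple proof for the existence of `good' pairs of nested lattices,'' arXiv:1209.5083, 2012.

\bibitem{padakandla}
A.~Padakandla and S.~S. Pradhan, ``Computing sum of sources over an arbitrary multiple access channel,'' arXiv:1301.5684, 2013.

\bibitem{lim}
S.~H. Lim, C.~Feng, A.~Pastore, B.~Nazer, and M.~Gastpar, ``A joint typicality approach to algebraic network information theory,'' arXiv:1606.09548, 2016.

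\bibitem{pastore}
A.~Pastore, S.~H. Lim, C.~Feng, B.~Nazer, and M.~Gastpar, ``A unified discretization approach to compute-forward: From discrete to continuous inputs,'' arXiv:2110.00132, 2021.

\bibitem{qi}
R.~Qi, C.~Feng, and Y.-C. Huang, ``A simpler proof for the existence of capacity-achieving nested lattice codes,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2017.

\bibitem{ling}
C.~Ling and J.-C. Belfiore, ``Achieving AWGN channel capacity with lattice Gaussian coding,'' arXiv:1302.5906, 2013.

\bibitem{campello}
A.~Campello, D.~Dadush, and C.~Ling, ``AWGN-goodness is enough: Capacity-achieving lattice codes based on dithered probabilistic shaping,'' arXiv:1707.06688, 2017.

\bibitem{korner}
J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~2, 1979.

\bibitem{taovu}
T.~Tao and V.~H. Vu, \emph{Additive Combinatorics}. Cambridge University Press, 2006.

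\end{thebibliography}

\end{document}
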